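\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\def\m{\mathcal}
\def\mb{\mathbb}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Coordinate ascent in singular models:\\ plateau, scaling limit and cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal mean-field evidence lower bound (ELBO) of a singular model can carry a smaller penalty than the Bayesian information criterion (BIC), and for models in normal form it recovers the real log canonical threshold. In this article, we study the bound that coordinate ascent variational inference (CAVI) actually computes in the original coordinates. We treat well-specified analytic models on a compact box, with arbitrary singularities, a smooth positive prior and any partition of the parameter into blocks. The algorithm is started near a true parameter at which each block is regular when the others are held fixed. We prove that with $n$ observations the ELBO comes within $O_P(1)$ of BIC in $o(n)$ sweeps, and remains there for at least order $n$ sweeps. On the time scale $n$, and as long as the blocks remain regular, every subsequential limit of the iterates follows a stratified descent flow on the set of true parameters. Its potential combines the log-determinant of the blockwise Fisher information, the prior and a random likelihood term. If regularity of the blocks can be lost only through the vanishing of this determinant, there is a cutoff: once the ELBO exceeds BIC by a diverging amount, the excess reaches a positive multiple of $\log n$ within $o(n)$ further sweeps. For an overfitted tanh network with one true unit the flow is explicit. It gives the cutoff time under a weak prior. Under a stronger Gaussian prior, with probability tending to one, CAVI started near the equal split of that unit misses the optimal ELBO by a multiple of $\log n$ forever.
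\end{abstract}

\section{Introduction}

Consider independent observations $X_1,\ldots,X_n$ from a density $p^\star$, a model $\{p(\cdot\mid\xi):\xi\in\Omega\subset\mb R^d\}$ that contains $p^\star$, and a prior density $\varphi$. The evidence, divided by the likelihood of the truth, is
\[
\m Z(n)=\int_\Omega e^{-nK_n(\xi)}\varphi(\xi)\,d\xi,\qquad
K_n(\xi)=\frac1n\sum_{i=1}^n\log\frac{p^\star(X_i)}{p(X_i\mid\xi)} .
\]
In a regular model $\log\m Z(n)=-\frac d2\log n+O_P(1)$, which is the basis of BIC \citep{schwarz}. In a singular model the set $\Omega_0$ of parameters representing $p^\star$ is typically a singular analytic variety of positive dimension. The expansion then becomes
\[
\log\m Z(n)=-\lambda\log n+(m-1)\log\log n+O_P(1),
\]
where $\lambda\le d/2$ is the real log canonical threshold (RLCT) and $m$ is its multiplicity \citep{watanabe}.

Mean-field variational inference bounds $\log\m Z(n)$ from below by the ELBO
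\begin{equation}\label{eq:elbo}
\Psi_n(\rho)=-n\int K_n\,d\rho-\KL(\rho\,\|\,\varphi),
\end{equation}
with $\rho$ a product measure. Unlike BIC, the optimal bound responds to singularities. This has been shown for reduced rank regression \citep{nakajima} and for mixtures \citep{ww,wangyang}, where the limit law of the global maximizer is now also known \citep{pham}. \citet{bpp} proved that the optimal bound has the exact coefficient $\lambda$ for every model in normal form, that is, when the Kullback--Leibler divergence from the truth is a monomial. They also showed in dimension two that the standard algorithm, CAVI \citep[Chapter 10]{bishop}, attains this coefficient. \citet{plummer} extended the analysis of the algorithm to normal forms of any dimension.

Reaching a normal form requires a resolution of singularities, which is seldom available \citep{weilau}. In practice CAVI is run in the coordinates in which the model was written, for a limited number of sweeps, and one would like to know which penalty it then returns. The general quantitative theory of the algorithm does not answer this. It relies on a nonsingular Fisher information \citep{zhangyang}, on log-concavity \citep{arnese,lavenant}, or on contraction conditions \citep{bpy,caprio}.

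In this article, we describe CAVI in the original coordinates of an analytic model, with random data and no restriction on the singularities of $\Omega_0$. The parameter space is a compact box and the prior is smooth and positive. We call a true parameter {\em conditionally regular} if every block, with the other blocks frozen, defines a regular model there. In an overfitted network with one hidden layer, for example, this allows duplicated units but excludes units that have been switched off. For initializations in a fixed neighborhood of such a parameter we obtain three results.

First, there is a plateau (Theorem \ref{thm:plateau}). For some $\beta>0$ the computed ELBO equals $-\frac d2\log n+O_P(1)$ from sweep $n^{1-\beta}$ until at least a positive multiple of $n$. Thus CAVI returns BIC, whatever the RLCT and the optimal ELBO may be.

Second, there is a scaling limit (Theorem \ref{thm:limit}). On the time scale $n$, the limit points of the iterates move along $\Omega_0$ and descend the potential
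\[
\frac12\sum_j\log\det H_{jj}(w)-\log\varphi(w)-\chi(w)
\]
for as long as they remain conditionally regular. Here $H_{jj}$ is the Fisher information of the $j$th block, and $\chi$ is one of finitely many branches of a random function determined by the limiting likelihood ratio. The velocity depends on the order in which the blocks are updated.

Third, there is a cutoff (Theorem \ref{thm:cutoff}). Suppose that, moving along $\Omega_0$, conditional regularity can fail only through the degeneration of some $H_{jj}$. Then either the ELBO stays at BIC forever, or its $\log n$ coefficient improves abruptly. If the limit path reaches the degenerate set at time $\tau_*$, the improvement occurs after $(\tau_*+o(1))n$ sweeps.

Both alternatives occur when the tanh network of \citet{bpp} is given several hidden units (Theorem \ref{thm:nn}). The limit is then an explicit differential equation, which passes output weight from each unit to the next in the order of updating.

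Pruning by variational methods, and their slow progress along unidentified directions, are familiar in practice \citep{mackay,luttinen}. For EM in overfitted mixtures, slow convergence was analyzed by \citet{dwivedi}. The closest analogues of our scaling limit concern diffusions and stochastic gradient descent near a manifold of minimizers \citep{katzenberger,li}. They require the Hessian to be nondegenerate in all normal directions, which already fails for a network with one duplicated unit. We avoid this requirement by two devices: a {\L}ojasiewicz inequality for the {\em empirical} log-likelihood that holds down to the level $1/n$, and a Thom stratification of the family of rescaled models. The passage from a gradient inequality to bounds on length and time follows \citet{absil} and \citet{attouch}. The use of strata to identify limits of gradients is in the spirit of \citet{bolte}, \citet{davis} and \citet{schechtman}.

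The estimates for the likelihood and for a single sweep are collected in \S\,\ref{sec:bounds}, and the dynamics are studied in \S\,\ref{sec:dyn}.

\section{Bounds in the original coordinates}\label{sec:bounds}

We first fix the setting. The parameter $\xi=(\xi_1,\ldots,\xi_J)$ ranges over $\Omega=\Omega_1\times\cdots\times\Omega_J$, where each $\Omega_j\subset\mb R^{d_j}$ is a compact box with nonempty interior. We write $\mb E^\star$ for expectation under $p^\star$, and set
\[
f(x,\xi)=\log\frac{p^\star(x)}{p(x\mid\xi)},\qquad K(\xi)=\mb E^\star f(X,\xi),\qquad \Omega_0=\{\xi\in\Omega:K(\xi)=0\}.
\]
The following assumption is in force throughout.

\medskip
\noindent{\bf Assumption A1:} The densities $p(\cdot\mid\xi)$ have a common support, and one of them is $p^\star$. The functions $f(x,\cdot)$ extend holomorphically to a common complex neighborhood $V$ of $\Omega$, and $F(x)=\sup_V|f(x,\cdot)|$ satisfies $\mb E^\star e^{2F(X)}<\infty$. The prior density is positive and of class $C^4$ on $\Omega$.

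\medskip
\noindent{\bf The algorithm.} CAVI starts from a product probability measure $\rho^{(0)}$ on $\Omega$. One sweep replaces, for $j=1,\ldots,J$ in turn, the $j$th factor by the density proportional to
\[
\exp\Big\{\int\big(-nK_n+\log\varphi\big)(\xi_j,\xi_{-j})\,\rho_{-j}(d\xi_{-j})\Big\},
\]
where $\rho_{-j}$ is the product of the other current factors. Let $\rho^{(t)}$ be the result of $t$ sweeps, let $\mu_t$ be its mean, and put $\Delta_t=\mu_{t+1}-\mu_t$. Each update maximizes \eqref{eq:elbo} over one factor, so $\Psi_n(\rho^{(t)})$ is nondecreasing in $t$.

\medskip
\noindent{\bf Conditional regularity.} Let $H=\nabla^2K$, which is the Fisher information on $\Omega_0$. Let $D$ be its block diagonal part, and $M$ its block lower triangular part including the diagonal blocks. Then $M+M^\T=H+D$. Define $\omega=\det D$ and, where $\omega>0$,
\[
U=\tfrac12\log\omega-\log\varphi,\qquad E_n=nK_n+U .
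\]
A point $w\in\Omega_0$ in the interior of $\Omega$ is {\em conditionally regular} if, for every $j$, the matrix $H_{jj}(w)$ is positive definite and $K(\xi_j,w_{-j})>0$ for all $\xi_j\ne w_j$. The set $\m R$ of such points is the union over $\eta>0$ of the compact sets
\[
\m R_\eta=\big\{w\in\Omega_0:\ \dist(w,\partial\Omega)\ge\eta,\ \ K(\xi_j,w_{-j})\ge\eta|\xi_j-w_j|^2\ \text{ for all $j$ and }\xi_j\in\Omega_j\big\}.
\]
We check in Appendix \ref{app:sweep} that all true parameters sufficiently close to $\m R_\eta$ lie in $\m R_{\eta/8}$. Hence $\m R$ is open in $\Omega_0$, and each of its compact subsets lies in some $\m R_\eta$. Note that $H(w)$ itself may be singular, and $\Omega_0$ need not be a manifold near $w\in\m R$.

\medskip
\noindent{\bf Definable sets.} We call a set or a map {\em definable} if it is globally subanalytic. This class contains the polynomials and the restrictions to $\Omega$ of functions analytic near $\Omega$, and it is closed under first-order constructions. We use the following standard facts; see \citet{vdd}. A definable set has finitely many connected components, each definable. Definable choice, analytic curve selection and $C^1$ cell decomposition hold. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family. As $x\downarrow0$, such a function either vanishes identically or is asymptotic to $cx^s$ for some $c\ne0$ and $s$. We also need two stratification theorems. The first is Thom's condition \citep{hironaka,loi}, and the second is from \citet[4.8]{vdd}.

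\begin{thm}[Stratification theorems]\label{thm:strat}
Let $\m X$ be a closed definable set.
\begin{enumerate}
\item[(a)] Let $\epsilon:\m X\to[0,\infty)$ be continuous and definable. There is a finite partition of $\m X$ into definable $C^1$ manifolds, called strata, on each of which $\epsilon$ is $C^1$, such that $\{\epsilon=0\}$ is a union of strata and the following holds. If $x_n\to x$ and $\epsilon(x)=0$, then every vector tangent at $x$ to its stratum is, along a subsequence, a limit of vectors that are tangent at $x_n$ to their strata and annihilated by $d\epsilon$.
\item[(b)] Let $\pi$ be a continuous definable map on $\m X$. There are finite partitions of $\m X$ and $\pi(\m X)$ into definable $C^1$ manifolds such that $\pi$ maps each piece submersively onto a piece. The first partition can be chosen compatible with any finitely many definable subsets.
\end{enumerate}
\end{thm}

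\subsection{The stochastic quantity $K_n$}

In place of a resolution of singularities, we divide the log-likelihood ratio by finitely many generators. Expansions of this kind go back to \citet{watanabe}. The global version that we need is proved in Appendix \ref{app:rep}.

\begin{prop}\label{prop:rep}
There are a map $g$ with values in some $\mb R^q$, a positive semidefinite matrix function $A$, and random maps $W_n$, all analytic near $\Omega$, such that $K=g^\T Ag$, $c|g|^2\le K\le C|g|^2$ on $\Omega$, and
\begin{equation}\label{eq:rep}
nK_n(\xi)=v^\T A(\xi)v-v^\T W_n(\xi),\qquad v=\sqrt n\,g(\xi).
\end{equation}
Moreover, $W_n$ converges in distribution in $C^4(\Omega)$ to a centered Gaussian process $W$ whose paths are analytic near $\Omega$.
\end{prop}

The algorithm depends on the data only through $W_n$. By Skorokhod's theorem we may and do assume that $W_n\to W$ in $C^4(\Omega)$ almost surely, and we argue for a fixed realization. A {\em random constant} is a finite positive number that may depend on this realization, but not on $n$, $t$ or the initialization. The same applies to the threshold implicit in ``for large $n$''. For the original data, a bound of this kind holds with arbitrarily high probability for large $n$, once the random constants are replaced by suitable deterministic ones.

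By \eqref{eq:rep}, $\min_\Omega nK_n$ is bounded. In the normalization of \eqref{eq:elbo}, the BIC approximation is therefore $-\frac d2\log n+O(1)$.

The gradient of $K_n-K$ has size $n^{-1/2}$. This can swamp the classical {\L}ojasiewicz lower bound for $|\nabla K|$ long before $K$ is of order $1/n$. We avoid the loss by differentiating in a direction that approximately rescales $g$.

\begin{lemma}\label{lem:loj}
There are deterministic $\beta\in(0,1/2)$ and $c_1>0$, and a random constant $R\ge1$, such that $nK_n\ge c_1n|g|^2-R$ on $\Omega$, and the following hold at every $\xi$ with $K(\xi)\le c_1$.
\begin{enumerate}
\item[(i)] There is $u\in\mb R^d$ with $|u|\le|g|^{2\beta}$ and $|dg\,u-g|\le|g|^{1+2\beta}$.
\item[(ii)] If $nK_n(\xi)\ge R$, then $|\nabla K_n(\xi)|\ge c_1K_n(\xi)^{1-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $g=0$, take $u=0$. Elsewhere consider the definable function
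\[
\psi(\xi)=\min_{|u|\le1}\big\{|u|+|dg(\xi)u-g(\xi)|/|g(\xi)|\big\}\le1 .
\]
If $\psi$ did not tend to zero with $|g|$, curve selection would give an analytic arc $\xi(s)$ with $\xi(0)\in\Omega_0$ and $\psi(\xi(s))\ge c>0$ for $s>0$. Write $g(\xi(s))=s^lz+O(s^{l+1})$ with $z\neq0$ and $l\ge1$. The choice $u=s\xi'(s)/l$ gives $\psi(\xi(s))=O(s)$, a contradiction. Hence the definable function $x\mapsto\sup_{|g|=x}\psi$ tends to zero. It is therefore at most $x^{2\beta}$ for some $\beta\in(0,1/2)$ and all small $x$. This proves (i).

For this $u$, the representation \eqref{eq:rep} gives
\[
u\cdot\nabla K_n=2K+O(|g|^{2+2\beta})+O\big(n^{-1/2}\|W_n\|_{C^1}|g|\big).
\]
Take $R=1+C\sup_n\|W_n\|_{C^1}^2$ with $C$ large. If $nK_n\ge R$, then $\sqrt n|g|$ is at least a large multiple of $\|W_n\|_{C^1}$. For $c_1$ small it follows that $K/2\le K_n\le2K$ and $u\cdot\nabla K_n\ge K$. Dividing by $|u|$ proves (ii). The lower bound on $nK_n$ is immediate from \eqref{eq:rep}.
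\end{proof}

\subsection{A single sweep}

Near $\m R$, a sweep of CAVI is a Gauss--Seidel step for $E_n$. The next lemma makes this precise, with constants that are polynomial in $1/\eta$. This dependence will let us follow the algorithm until $\omega$ is a negative power of $n$. The proof is in Appendix \ref{app:sweep}.

\begin{lemma}\label{lem:sweep}
There are deterministic $\nu\ge1$ and $c_0>0$ such that the following holds for large $n$. Let $0<\eta\le1/2$, $\Lambda=\eta^{-\nu}$, $w\in\m R_\eta$ and $t\ge1$, and suppose that
\[
r:=\int|\xi-w|\,\rho^{(t-1)}(d\xi)+n^{-1/3}\le\Lambda^{-2}.
\]
Then, for $s\in\{t,t+1\}$, we have $|\mu_s-w|\le\Lambda r$, $\int|\xi-\mu_s|\,d\rho^{(s)}\le\Lambda n^{-1/2}$ and $D(\mu_s)\succeq\eta\,\Id$. Moreover,
\begin{align}
\big|nM(\mu_t)\Delta_t+\nabla E_n(\mu_t)\big|&\le\Lambda r\,(n|\Delta_t|+1),\label{eq:step}\\
\big|\Psi_n(\rho^{(t)})-\tfrac d2\log(2\pi/n)+E_n(\mu_t)\big|&\le\Lambda r,\label{eq:value}\\
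E_n(\mu_t)-E_n(\mu_{t+1})&\ge n^{-1}\big(c_0|\nabla E_n(\mu_t)|^2-1\big),\label{eq:descE}\\
K_n(\mu_t)-K_n(\mu_{t+1})&\ge c_0\big(|\nabla K_n(\mu_t)|^2+\eta|\Delta_t|^2\big)-\Lambda n^{-2}.\label{eq:descK}
\end{align}
\end{lemma}

\section{Dynamics of coordinate ascent}\label{sec:dyn}

Throughout this section we fix a conditionally regular parameter $w_0$, and write
\[
r_n=\int|\xi-w_0|\,\rho^{(0)}(d\xi),\qquad t_n=\lceil n^{1-\beta}\rceil .
\]
The initialization may depend on $n$ and on the data. We let $\bar\mu_t$ be a point of $\Omega_0$ nearest to $\mu_t$. We let $\m C$ be the connected component of $\{w\in\Omega_0:\omega(w)>0\}$ that contains $w_0$; it is definable and open in $\Omega_0$. Constants $c,C$ may be random unless stated otherwise.

\subsection{The plateau}

\begin{thm}\label{thm:plateau}
Assume A1 and let $w_0\in\m R$. There are deterministic constants $r_0,C_0>0$ and random constants $\tau_0,C$ such that, for large $n$ and every initialization with $r_n\le r_0$,
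\[
\Big|\Psi_n(\rho^{(t)})+\frac d2\log n\Big|\le C\qquad\text{for all }\ t_n\le t\le\tau_0n .
\]
In addition, $|\mu_{t_n}-w_0|\le C_0r_n^{2\beta}+o(1)$.
\end{thm}

\begin{proof}
Put $y_t=K_n(\mu_t)$. Suppose that Lemma \ref{lem:sweep} applies at time $t$ with $\Lambda\le n^\beta$, and that $K(\mu_t)\le c_1$. If $ny_t\ge R$, then $|\nabla K_n(\mu_t)|^2\ge c_1^2n^{2\beta-2}$, which absorbs the last term in \eqref{eq:descK}. If $ny_t<R$, then \eqref{eq:descK} gives $ny_{t+1}\le R+1$. Hence
\begin{align}
ny_t\ge R\ &\Longrightarrow\ y_t-y_{t+1}\ge\tfrac12c_0\big(c_1^2y_t^{2-2\beta}+\eta|\Delta_t|^2\big),\label{eq:fast}\\
ny_t\le R+1\ &\Longrightarrow\ ny_{t+1}\le R+1.\label{eq:stay}
\end{align}

Fix $\eta\le1/2$ with $w_0\in\m R_\eta$. Let $B$ be a closed ball about $w_0$ of radius $r_1\le\Lambda^{-2}/2$. Choose $r_1$ so small that, on the concentric ball of radius $2r_1$, we have $K\le c_1$, the function $\omega$ is bounded away from zero, and all true parameters belong to $\m R_{\eta/8}\cap\m C$. If $r_0\le r_1$, then by induction Lemma \ref{lem:sweep} applies with $w=w_0$ at every $t\ge1$ such that $\mu_1,\ldots,\mu_{t-1}\in B$.

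Let $t_0$ be the first $t\ge1$ with $ny_t<R$. The constants in this paragraph are deterministic. As long as the means stay in $B$ and $t+1<t_0$, inequality \eqref{eq:fast} yields
\[
y_t^\beta-y_{t+1}^\beta\ge\beta y_t^{\beta-1}(y_t-y_{t+1})\ge c|\Delta_t|,\qquad
y_{t+1}^{2\beta-1}-y_t^{2\beta-1}\ge c .
\]
At the last step $t=t_0-1$ we have $y_{t+1}\ge-R/n\ge-y_t$, so \eqref{eq:fast} gives $|\Delta_t|\le Cy_t^\beta$. With $r=r_n+n^{-1/3}$, we also have $|\mu_1-w_0|\le\Lambda r$, and so $y_1\le Cr^2$ for large $n$ by \eqref{eq:rep}. Summing, we find that $|\mu_t-w_0|\le C_0r^{2\beta}$ up to and including $t_0$ or the first exit from $B$, whichever comes first. Choose $r_0$ so that this bound is at most $r_1/2$. Then no exit occurs by time $t_0$. Since $y_t\ge1/n$ for $t<t_0$, we get $t_0\le Cn^{1-2\beta}<t_n-1$.

From time $t_0$ until the exit from $B$, we have $|ny_t|\le R+1$ by \eqref{eq:stay}. Summing \eqref{eq:descK} and applying the Cauchy--Schwarz inequality gives, for $t'<t$ in this range,
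\begin{equation}\label{eq:holder}
n\sum_{s=t'}^{t-1}|\Delta_s|^2\le C\Big(1+\frac{t-t'}n\Big),\qquad
|\mu_t-\mu_{t'}|^2\le C\,\frac{t-t'}n\Big(1+\frac{t-t'}n\Big).
\end{equation}
Thus $|\mu_{t_n}-\mu_{t_0}|\to0$, and the means stay in $B$ until time $\tau_0n$ for some $\tau_0>0$. During this period $E_n(\mu_t)$ is bounded, and \eqref{eq:value} completes the proof.
\end{proof}

\begin{remark}\label{rem:gap}
The plateau is far from optimal whenever $\omega(w)=0$ at some interior point $w$ of $\Omega$ that lies in $\Omega_0$. In that case there is a unit vector $u$ within one block with $u^\T H(w)u=0$, and hence $dg(w)u=0$. Take the uniform product law on a box centered at $w$ with side $n^{-1/4}$ along $u$ and all other sides $n^{-1/2}$. There $|g|\le Cn^{-1/2}$, so its ELBO is at least $-(d/2-1/4)\log n-C$.
\end{remark}

\begin{remark}
Distant initializations are covered in the following sense. Suppose that cyclic block minimization of $K$, started at $\xi^0$, has a unique minimizer at each step and converges to $w_0\in\m R$. Let $\rho^{(0)}$ tend weakly to the point mass at $\xi^0$. Since $K_n\to K$ uniformly, each $\rho^{(t)}$ with $t$ fixed tends to the point mass at the corresponding iterate. Restarting the clock at a sufficiently slowly diverging time, we obtain an initialization with $r_n\to0$.
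\end{remark}

To follow the algorithm beyond the ball $B$, we move the reference point along $\Omega_0$. The next lemma is proved in Appendix \ref{app:cont}.

\begin{lemma}\label{lem:cont}
There are deterministic $\alpha,\delta_1>0$ such that the following holds for large $n$ when $r_n\le r_0$. Let $t\ge t_n$ and $n^{-\delta_1}\le\eta\le1/2$, and suppose that $\bar\mu_{t_n-1},\ldots,\bar\mu_{t-1}\in\m R_\eta$. Then Lemma \ref{lem:sweep} applies at time $t$ with $w=\bar\mu_{t-1}$ and $\Lambda r\le n^{-\alpha/2}$, and $|nK_n|\le R+1$ at $\mu_t$ and $\mu_{t+1}$. In particular, $\sqrt n\,g(\mu_t)$ is bounded, $|\mu_t-\bar\mu_t|\le n^{-\alpha/2}$ and $|\bar\mu_t-\bar\mu_{t-1}|\le2n^{-\alpha/2}$.
\end{lemma}

Consequently \eqref{eq:holder} remains valid as long as $\bar\mu_t$ stays in a fixed $\m R_\eta$, with $C$ depending on $\eta$.

\subsection{The scaling limit}

Let $\m R^\circ$ be the set of points of $\m R$ near which $\Omega_0$ is an analytic manifold with tangent spaces $\ker H$. For $w\in\Omega_0$, the normalized score $-\sqrt n\,\nabla K_n(w)$ converges to $Z(w)=dg(w)^\T W(w)$. On $\m R^\circ$ we define
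\[
\chi(w)=\max_{u\in\mb R^d}\big\{u\cdot Z(w)-\tfrac12u^\T H(w)u\big\},
\]
which is half the limiting score statistic at $w$. At other points of $\m R$, this function is replaced by finitely many branches.

\begin{thm}\label{thm:limit}
Assume A1. There are finitely many $C^1$ manifolds $S_i\subset\Omega_0$ and $C^1$ functions $\chi_i:S_i\to[0,\infty)$, depending only on the model and on $W$, with the following property. Let $w_0\in\m R$ and $r_n\le r_0$, and write $t_n(\tau)=t_n+\lfloor n\tau\rfloor$. Every subsequence has a further subsequence for which there are $\tau_*\in(0,\infty]$ and a locally absolutely continuous path $w:[0,\tau_*)\to\m R$ satisfying the following.
\begin{enumerate}
\item[(i)] We have $\mu_{t_n(\tau)}\to w(\tau)$ locally uniformly. If $\tau_*<\infty$, the path is contained in no compact subset of $\m R$.
\item[(ii)] For almost every $\tau$ there is an $i$ such that $w=w(\tau)$ lies in $S_i$ and
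\begin{gather}
\dot w\in T_wS_i,\qquad M(w)\dot w+\nabla(U-\chi_i)(w)\perp T_wS_i,\label{eq:flow}\\
\Psi_n(\rho^{(t_n(\tau))})-\tfrac d2\log(2\pi/n)\longrightarrow\chi_i(w)-U(w).\label{eq:limval}
\end{gather}
\item[(iii)] For almost every $\tau$ with $w(\tau)\in\m R^\circ$, both \eqref{eq:flow} and \eqref{eq:limval} hold with $(\m R^\circ,\chi)$ in place of $(S_i,\chi_i)$.
\end{enumerate}
If $W=0$, then all the $\chi_i$ vanish.
\end{thm}

A vector $u$ tangent to $S_i$ at $w\in\m R$ lies in $\ker H(w)$, so that $u^\T Mu=\frac12u^\T Du$, which is positive for $u\ne0$. Hence \eqref{eq:flow} determines $\dot w$ once the branch is known. The symmetric part of $M$ produces a gradient flow in the metric $D/2$, and its antisymmetric part records the order of the updates. On $\m R^\circ$, equation \eqref{eq:flow} is an ordinary differential equation with a locally Lipschitz right side. Thus, if $w_0\in\m R^\circ$ and $r_n\to0$, the whole sequence converges to its solution from $w_0$ for as long as that solution stays in $\m R^\circ$.

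\begin{proof}
{\bf First part: compactness.} For later use we consider a general window of time. Fix $\eta>0$ and $\bar\tau<\infty$, let $s_n\ge t_n$, and suppose that $\bar\mu_t\in\m R_\eta$ for $t_n-1\le t\le s_n+n\bar\tau$. For $\tau\in[0,\bar\tau]$ write $t=s_n+\lfloor n\tau\rfloor$, and put
\[
w_n(\tau)=\mu_t+(n\tau-\lfloor n\tau\rfloor)\Delta_t,\qquad p_n(\tau)=n\nabla K_n(\mu_t).
\]
By \eqref{eq:holder}, $\dot w_n=n\Delta_t$ is bounded in $L^2[0,\bar\tau]$. Along a subsequence, $w_n$ converges uniformly to an absolutely continuous path $w$ in $\m R_\eta$, and $\dot w_n\to\dot w$ weakly. By \eqref{eq:step} and Lemma \ref{lem:cont}, $p_n$ is bounded in $L^2$ and converges weakly to
\begin{equation}\label{eq:p}
p=-M(w)\dot w-\nabla U(w).
\end{equation}
The ELBO is monotone. By \eqref{eq:value} and Helly's selection theorem, we may therefore assume that $nK_n(\mu_t)$ has a limit $e(\tau)$ for every $\tau$.

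By Fatou's lemma, the sequence $p_n(\tau)$ has a cluster point for almost every $\tau$. Linear relations pass from cluster points to the weak limit, in the following sense.
\begin{quote}
$(*)$ Let $u(\tau)\in\mb R^d$ and $c(\tau)\in\mb R$ be measurable. If, for each $\tau$, every cluster point $p^\circ$ of $p_n(\tau)$ satisfies $u(\tau)\cdot p^\circ=c(\tau)$, then $u\cdot p=c$ almost everywhere.
\end{quote}
To see this, normalize $u$ and $c$ to be bounded. For each $L\ge1$, the integral of $|u\cdot p_n-c|$ over $\{|p_n|\le L\}$ tends to zero by dominated convergence. The integral over the complement is $O(1/L)$ by the $L^2$ bound. Thus $u\cdot p_n\to c$ in $L^1$.

\medskip
\noindent{\bf Second part: the branches.} Let $\m X$ be the closure of
\[
\{(\xi,v,\epsilon)\in\Omega\times\mb R^q\times(0,1]:\ g(\xi)=\epsilon v\},
\]
and stratify it by Theorem \ref{thm:strat}(a) for the coordinate function $\epsilon$. We regard $\Gamma=\m X\cap\{\epsilon=0\}$ as a subset of $\Omega_0\times\mb R^q$. Put
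\[
\m E(\xi,v)=v^\T A(\xi)v-v^\T W(\xi).
\]
Let $\m K$ be the set of $(\xi,v)\in\Gamma$ for which $2v^\T A(\xi)v=v^\T W(\xi)$ and there exists $p^\circ\in\mb R^d$ with
\begin{equation}\label{eq:conormal}
d\m E(\xi,v)(u,u')=p^\circ\cdot u\qquad\text{for all $(u,u')$ tangent at $(\xi,v)$ to its stratum.}
\end{equation}
The set $\m K$ is definable. On it $\m E=-v^\T Av\le0$, and $\m E=0$ if $W=0$.

Apply Theorem \ref{thm:strat}(b) to the map $\pi(\xi,v)=(\xi,\m E(\xi,v))$ on $\Gamma$, compatibly with $\m K$ and the strata. Refine the partition of $\pi(\m K)$ into $C^1$ cells $\Sigma_i$. Take any $(\xi,v)\in\m K$ above $\Sigma_i$, and any $p^\circ$ satisfying \eqref{eq:conormal} there. Every vector $(u,e')$ tangent to $\Sigma_i$ at $\pi(\xi,v)$ lifts to a vector tangent to the stratum of $(\xi,v)$, and so $e'=p^\circ\cdot u$. In particular $\Sigma_i$ has no vertical tangent vector. It is therefore the graph of a $C^1$ function $-\chi_i\le0$ over a cell $S_i\subset\Omega_0$, and
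\begin{equation}\label{eq:proj}
p^\circ\cdot u=-d\chi_i(\xi)u\qquad\text{for all }u\in T_\xi S_i .
\end{equation}

Now fix $\tau$ and a cluster point $p^\circ$ of $p_n(\tau)$. Pass to a subsequence along which $p_n(\tau)\to p^\circ$ and $v_n=\sqrt n\,g(\mu_t)\to v$. Then $(\mu_t,v_n,n^{-1/2})\in\m X$, so $(w(\tau),v)\in\Gamma$, and $\m E(w(\tau),v)=e(\tau)$. Differentiating \eqref{eq:rep} shows that
\begin{equation}\label{eq:test}
u_n\to u,\quad \sqrt n\,dg(\mu_t)u_n\to u'\quad\Longrightarrow\quad p^\circ\cdot u=d\m E(w(\tau),v)(u,u').
\end{equation}
A vector $(u_n,u_n',0)$ tangent to a stratum at $(\mu_t,v_n,n^{-1/2})$ satisfies $u_n'=\sqrt n\,dg(\mu_t)u_n$. Hence Theorem \ref{thm:strat}(a) and \eqref{eq:test} give \eqref{eq:conormal} at $(w(\tau),v)$. The vectors of Lemma \ref{lem:loj}(i) have $(u,u')=(0,v)$, and for them \eqref{eq:test} reads $2v^\T Av=v^\T W$. Thus $(w(\tau),v)\in\m K$.

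It follows that for almost every $\tau$ the point $(w(\tau),e(\tau))$ lies in one of the disjoint cells $\Sigma_i$, and that all cluster points of $p_n(\tau)$ satisfy \eqref{eq:proj} for this $i$. Apply $(*)$ with $u(\tau)$ equal to the projection of a coordinate vector on $T_{w(\tau)}S_i$. We conclude that $p(\tau)$ satisfies \eqref{eq:proj} almost everywhere. By \eqref{eq:p}, this is the second assertion in \eqref{eq:flow}. The first holds at each point of differentiability that is not isolated in $\{\tau:w(\tau)\in S_i\}$, hence almost everywhere. Finally, \eqref{eq:limval} follows from \eqref{eq:value} and $e=-\chi_i(w)$.

\medskip
\noindent{\bf Third part: the maximal interval.} Let $t_n+n\tau_{n,l}$ be the first time $t\ge t_n-1$ at which $\bar\mu_t\notin\m R_{1/l}$. Along a diagonal subsequence, $\tau_{n,l}\to\tau_l\in[0,\infty]$ for every integer $l\ge2$. Put $\tau_*=\sup_l\tau_l$, which is positive by the proof of Theorem \ref{thm:plateau}. The first two parts apply with $s_n=t_n$ to each $\bar\tau<\tau_*$, and a further diagonal argument produces $w$.

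Suppose that $\tau_*<\infty$ and that the path lies in a compact subset of $\m R$. Choose $l$ such that $\m R_{1/l}$ contains a neighborhood of this set in $\Omega_0$. By \eqref{eq:holder}, crossing that neighborhood takes at least $cn$ sweeps. Hence $\tau_l\ge\tau+c$ for every $\tau<\tau_*$, a contradiction. This proves (i) and (ii). Part (iii) is a direct computation of the cluster points, given in Appendix \ref{app:mb}.
\end{proof}

\subsection{The cutoff}

Theorem \ref{thm:limit} resolves only bounded changes of the ELBO. We now show that an unbounded gain over BIC quickly becomes a gain of order $\log n$. We assume that $\m C\subset\m R$. This says that a true parameter connected to $w_0$ within $\{\omega>0\}$ is interior and has identifiable blocks.

\begin{thm}\label{thm:cutoff}
Assume A1 and $\m C\subset\m R$. There are a deterministic $\delta>0$ and a random constant $C$ such that the following holds for large $n$. For every initialization with $r_n\le r_0$, there is a time $T_n\in[\tau_0n,\infty]$ for which
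\begin{align*}
-C\le\Psi_n(\rho^{(t)})+\frac d2\log n&\le C+C\log\Big(1+\frac n{T_n-t}\Big) &&\text{if }\ t_n\le t<T_n,\\
\Psi_n(\rho^{(t)})+\frac d2\log n&\ge\delta\log n &&\text{if }\ t\ge T_n .
\end{align*}
In particular, if $T_n=\infty$, the ELBO stays within a bounded distance of BIC for all $t\ge t_n$. Along any subsequence in Theorem \ref{thm:limit}, $T_n/n\to\tau_*$.
\end{thm}

The difficulty is that the random force $n\nabla K_n$ might cancel $\nabla\log\omega$ when $\omega$ is small. The next lemma rules this out. It gives a short vector that changes $\log\omega$ by one and hardly changes $\sqrt n\,g$. Its proof, in Appendix \ref{app:escape}, is a parametric form of the length argument of \citet{kurdyka}.

\begin{lemma}\label{lem:escape}
There are deterministic $\gamma,N,x_0>0$ with the following property. If $\xi\in\Omega$, $0<\omega(\xi)<x_0$ and $0<\epsilon<\omega(\xi)^N$, then some $u\in\mb R^d$ satisfies, at $\xi$,
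\[
u\cdot\nabla\log\omega=1,\qquad|u|\le\omega^\gamma,\qquad|dg\,u|/\epsilon\le\omega^\gamma\,(1+|g|/\epsilon)^3 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
For $x>0$, the set $\m C_x=\{w\in\m C:\omega(w)\ge x\}$ is a compact subset of $\m R$, at positive distance from $\Omega_0\setminus\m C$. By definability we can enlarge $N$ so that, for small $x$,
\[
\m C_x\subset\m R_{x^N},\qquad\dist(\m C_x,\Omega_0\setminus\m C)\ge x^N .
\]
Put $x=n^{-3\delta}$, with $\delta$ so small that $x$, $x^N$ and $x^{2\gamma}$ are all of larger order than $n^{-\min(\delta_1,\alpha/2,1/2)}$. Let $T_n$ be the first $t\ge t_n$ with $\bar\mu_t\notin\m C_x$. The proof of Theorem \ref{thm:plateau} shows that $T_n\ge\tau_0n$. Lemma \ref{lem:cont} applies at all times $t_n\le t\le T_n$. Writing $E_t=E_n(\mu_t)$, we obtain for these times
\begin{equation}\label{eq:Eomega}
\omega(\mu_t)\ge x/2,\qquad E_t=\tfrac12\log\omega(\mu_t)+O(1),\qquad\Psi_n(\rho^{(t)})+\tfrac d2\log n=-E_t+O(1).
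\end{equation}

Suppose that $T_n<\infty$. The last step of $\bar\mu_t$ is shorter than $x^N$, so $\bar\mu_{T_n}\in\m C$. Hence $\omega(\bar\mu_{T_n})<x$ and $\omega(\mu_{T_n})\le2x$. By \eqref{eq:Eomega}, the ELBO at time $T_n$ exceeds $-\frac d2\log n$ by at least $\frac32\delta\log n-C$. Together with Theorem \ref{thm:plateau} and the monotonicity of the ELBO, this proves both lower bounds.

Next let $t_n\le t<T_n$ and suppose that $E_t\le-C_1$, where $C_1$ is a large random constant. Then $\omega(\mu_t)$ is small, and Lemma \ref{lem:escape} applies at $\mu_t$ with $\epsilon=n^{-1/2}$. Since $\sqrt n\,g(\mu_t)$ is bounded, \eqref{eq:rep} gives
\[
u\cdot\nabla E_n(\mu_t)=\tfrac12+O\big(\omega(\mu_t)^\gamma\big)\ge\tfrac14 .
\]
Therefore $|\nabla E_n(\mu_t)|\ge\frac14\omega(\mu_t)^{-\gamma}\ge ce^{-2\gamma E_t}$. For $C_1$ large, \eqref{eq:descE} yields
\[
E_{t+1}\le E_t-cn^{-1}e^{-4\gamma E_t}.
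\]
Since $e^{4\gamma E_t}\ge cx^{2\gamma}$, which is of larger order than $1/n$, it follows that $e^{4\gamma E_{t+1}}\le e^{4\gamma E_t}-c/n$. The hypothesis $E_t\le-C_1$ is inherited by $t+1$, so this decrease continues until time $T_n$. Thus $T_n$ is finite and
\begin{equation}\label{eq:remaining}
T_n-t\le Cn\,e^{4\gamma E_t}.
\end{equation}
For each $t_n\le t<T_n$, either $E_t>-C_1$ or \eqref{eq:remaining} holds. In both cases the upper bound follows from \eqref{eq:Eomega}.

Finally, consider a subsequence as in Theorem \ref{thm:limit}. For $\tau<\tau_*$, the set $w([0,\tau])$ is a compact subset of $\m C$, so $\liminf T_n/n\ge\tau_*$. If $\tau_*<\infty$, then $\omega(w(\tau))$ takes arbitrarily small values by part (i) of that theorem. At such times \eqref{eq:remaining} gives $\limsup T_n/n\le\tau+C\omega(w(\tau))^{2\gamma}$. Hence $T_n/n\to\tau_*$.
\end{proof}

\subsubsection{Connections with the normal form}

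The proofs use the data only through \eqref{eq:rep} and the convergence of $W_n$ to an analytic limit. They therefore apply, with $W_n=W=0$, to the deterministic posterior proportional to $e^{-nK}\varphi$ studied by \citet{bpp}. If $K$ is a monomial in $d\ge2$ scalar blocks, then $K$ vanishes along a coordinate line through each of its zeros, and $\m R$ is empty. The plateau described here thus cannot be seen in normal form.

The proofs also apply to a tempered posterior proportional to $e^{-n'K_n}\varphi$, where $n'\to\infty$ and $n'/n\to0$. One replaces $(n,W_n)$ by $(n',\sqrt{n'/n}\,W_n)$. The time scale becomes $n'$, and the random part of the potential disappears.

\subsection{An overfitted neural network}

Let $x$ be uniform on $[0,1]$, and let $y$ given $x$ be normal with variance one and mean
\[
\Phi_\xi(x)=\sum_{i=1}^ka_i\tanh(b_ix),\qquad\xi=(a_1,b_1,\ldots,a_k,b_k)\in[0,L]^{2k}.
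\]
With $k=1$ this is the model of the running example in \citet{bpp}. We take $k\ge2$ and the true mean $\Phi^\star(x)=a^\star\tanh(b^\star x)$, where $0<a^\star,b^\star<L$. The prior is $\varphi(\xi)\propto e^{-\kappa|\xi|^2/2}$ with $\kappa\ge0$, and the $2k$ scalar parameters are updated in the order listed. Put
\[
s^\star=\int_0^1\tanh^2(b^\star x)\,dx,\qquad\phi(a)=\frac1a+\kappa a .
\]
Here BIC is $-k\log n+O(1)$, whereas the optimal mean-field ELBO is at least $-\frac{k+1}2\log n-O(1)$. For the latter bound, use the uniform law on the box where $|a_1-a^\star|$, $|b_1-b^\star|$ and $a_2,\ldots,a_k$ are at most $n^{-1/2}$.

\begin{thm}\label{thm:nn}
In this model A1 holds, and
\[
\m R=\m C=\Big\{\xi:\ b_1=\cdots=b_k=b^\star,\ \ a_1,\ldots,a_k>0,\ \ \sum_ia_i=a^\star\Big\}.
\]
Every limit path in Theorem \ref{thm:limit} solves
\begin{equation}\label{eq:nn}
s^\star\dot a_i=\phi(a_{i-1})-\phi(a_i),\qquad i=1,\ldots,k,\qquad a_0:=a_k .
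\end{equation}
Let $w_{\mathrm{eq}}\in\m R$ be the equal split, at which all $a_i=a^\star/k$.
\begin{enumerate}
\item[(i)] Suppose that $\kappa(a^\star)^2\le4$, $w_0\ne w_{\mathrm{eq}}$ and $r_n\to0$. Then the solution of \eqref{eq:nn} from $w_0$ leaves $\m R$ at a finite deterministic time $\tau_*$, and $T_n/n\to\tau_*$.
\item[(ii)] Suppose that $\kappa(a^\star)^2>k^2$ and $w_0=w_{\mathrm{eq}}$. There is a deterministic $r_0'>0$ such that, for large $n$, every initialization with $r_n\le r_0'$ has $T_n=\infty$. All its iterates then miss the optimal ELBO by at least $\frac{k-1}2\log n-O(1)$.
\end{enumerate}
\end{thm}

For $k=2$, the two cases cover all values of $\kappa$. For $k=2$ and a uniform prior, let $z=|a_1-a_2|/a^\star$ at $w_0$. Integrating \eqref{eq:nn} gives
\[
\tau_*=\frac{s^\star(a^\star)^2}8\Big(\log\frac1z-\frac{1-z^2}2\Big).
\]

\begin{proof}
The function $\tanh$ is holomorphic and bounded on a strip about the real axis. Hence $F\le C(1+|y|)$, and A1 holds. We have $K=\frac12\|\Phi_\xi-\Phi^\star\|^2$, with the norm of $L^2[0,1]$. On $\Omega_0$, comparing the coefficients of $x$, $x^3$ and $x^5$ gives
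\[
\sum_ia_ib_i\big(b_i^2-(b^\star)^2\big)^2=0 .
\]
Thus each unit has $a_ib_i=0$ or $b_i=b^\star$. Write $\sigma(b)$ for the function $x\mapsto\tanh(bx)$, and let primes denote derivatives in $b$. On $\Omega_0$,
\[
\omega=\prod_ia_i^2\,\|\sigma(b_i)\|^2\,\|\sigma'(b_i)\|^2 .
\]
So $\Omega_0\cap\{\omega>0\}$ is the stated open simplex. At a point of this simplex, changing any single coordinate changes $\Phi_\xi$, and hence the point is conditionally regular. On the simplex, $U=\sum_i(\log a_i+\kappa a_i^2/2)$ up to a constant.

The set $\m R^\circ$ is empty here, so we identify the limit through $(*)$. Consider any window as in the first part of the proof of Theorem \ref{thm:limit}. The functions $\sigma(b^\star),\sigma'(b^\star),\sigma''(b^\star)$ are linearly independent, because the Wronskian of $b,b^3,b^5$ does not vanish at $b^\star$. In the Taylor expansion of $\Phi_\xi-\Phi^\star$ about $b^\star$, the coefficient of $\sigma''(b^\star)$ is $\frac12\sum_ia_i(b_i-b^\star)^2$, and the remainder is cubic in the $b_i-b^\star$. At $\xi=\mu_t$ the $a_i$ are bounded below, $b_i\to b^\star$ and $K=O(1/n)$. It follows that $|b_i-b^\star|=O(n^{-1/4})$.

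For $i\ne j$ consider the vector field
\[
u=\partial_{a_i}-\partial_{a_j}+\frac{b_j-b_i}2\Big(\frac1{a_i}\partial_{b_i}+\frac1{a_j}\partial_{b_j}\Big).
\]
Then
\[
u\cdot\nabla\Phi_\xi=\sigma(b_i)-\sigma(b_j)+\frac{b_j-b_i}2\big(\sigma'(b_i)+\sigma'(b_j)\big)
\]
is the error of the trapezoidal rule, and is $O(|b_i-b_j|^3)$. Hence $u\cdot\nabla K=O(n^{-1/2}n^{-3/4})$ at $\mu_t$. The likelihood depends on $\xi$ only through $\Phi_\xi$. So $u\cdot\nabla\{\sqrt n(K_n-K)\}=-u\cdot\nabla(g^\T W_n)$ also vanishes to third order on $\{b_i=b_j\}$. It is bounded in $C^3$ near the path, and is therefore $O(n^{-3/4})$ at $\mu_t$. Altogether $u(\mu_t)\cdot p_n(\tau)=O(n^{-1/4})$.

Since $u(\mu_t)\to\partial_{a_i}-\partial_{a_j}$, property $(*)$ shows that the $a_i$ and $a_j$ coordinates of $p$ agree. By \eqref{eq:p} and $\dot b=0$, the quantity
\[
s^\star\sum_{l\le i}\dot a_l+\phi(a_i)
\]
does not depend on $i$. It equals $\phi(a_k)$ at $i=k$, and taking differences gives \eqref{eq:nn}. Along solutions,
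\begin{equation}\label{eq:diss}
s^\star\dot U=-\frac12\sum_i\big(\phi(a_i)-\phi(a_{i-1})\big)^2 ,
\end{equation}
and the right side vanishes exactly at the critical points of $U$ on the simplex.

For (i), note that $\phi(a)=\phi(a')$ with $a\ne a'$ forces $\kappa aa'=1$. This is impossible when $a+a'\le a^\star$ and $\kappa(a^\star)^2\le4$. Thus $w_{\mathrm{eq}}$ is the only critical point. It is the maximum of $U$, since $U\to-\infty$ at the boundary of the simplex. On $\{U\le U(w_0)\}$, the sum in \eqref{eq:diss} is therefore positive. It is in fact at least $c(\min_ia_i)^{-2}$, because $\phi(\max_ia_i)$ is bounded. Since $U\ge k\log\min_ia_i-C$, we obtain $\dot U\le-ce^{-2U/k}$. The solution thus leaves the simplex in finite time. By uniqueness of solutions and Theorem \ref{thm:limit}(i), this time is the $\tau_*$ of every subsequence. Theorem \ref{thm:cutoff} now gives (i).

For (ii), we have $\phi'(a^\star/k)>0$, so $w_{\mathrm{eq}}$ is a nondegenerate local minimum of $U$ on the simplex. Choose $U_0>U(w_{\mathrm{eq}})$ such that the component $\m N$ of $\{w\in\m R:U(w)\le U_0\}$ containing $w_{\mathrm{eq}}$ is compact and contains no other critical point. By Theorem \ref{thm:plateau}, for $r_0'$ small the point $\bar\mu_{t_n}$ lies in $\m N$ at a distance from its boundary that is bounded below.

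Suppose that, for infinitely many $n$, some such initialization makes $\bar\mu_t$ leave $\m N$ after time $t_n$. By \eqref{eq:holder}, the first exit takes at least $2\bar\tau n$ sweeps, for some $\bar\tau>0$. Apply the preceding argument to the window of rescaled length $\bar\tau$ that ends just before this exit. The limit is a solution of \eqref{eq:nn} in $\m N$ that ends at level $U_0$. By \eqref{eq:diss}, it stays at level $U_0$ and consists of critical points, a contradiction. Hence $\bar\mu_t\in\m N$ for all $t\ge t_n$, and $T_n=\infty$. The last assertion follows from Theorem \ref{thm:cutoff} and the monotonicity of the ELBO.
\end{proof}

The data drop out of \eqref{eq:nn}, but this is special. Allow signed weights, take $k=2$, and let the true mean be zero. The interior points with $a_1=-a_2\ne0$ and $b_1=b_2=b\ne0$ then belong to $\m R^\circ$. There $\chi$ is half the squared norm of the projection of Gaussian white noise on the span of $\sigma(b)$ and $\sigma'(b)$. It varies with $b$, so the limit equation is random.

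Several questions remain. Outside $\m R^\circ$, Theorem \ref{thm:limit} does not say which branch is followed, and we do not claim that the limit is unique. Theorem \ref{thm:cutoff} locates the first improvement on BIC, but does not show that CAVI goes on to attain the optimal coefficient. Describing the later stages would require a version of Lemma \ref{lem:sweep} for factors that do not concentrate. Factorizations with a latent variable for each observation are also outside our setting.

\appendix

\section{Remaining proofs from Section 2}

\subsection{Proof of Proposition \ref{prop:rep}}\label{app:rep}

Let $V_l$ be the open $1/l$-neighborhood of $\Omega$ in $\mb C^d$. Let $\m H_l$ be the real Hilbert space of square-integrable holomorphic functions on $V_l$ that are real on $\Omega$. It is separable, and its norm dominates the supremum norm on $V_{2l}$ and the norm of $C^4(\Omega)$. Fix $l_0$ with $V_{l_0}\subset V$. Let $\m G$ be the space of functions $\mb E^\star[b(X)f(X,\cdot)]$ with $b$ bounded and measurable, and let $\bar{\m G}$ be its closure in $\m H_{l_0}$. Any vector orthogonal to $\m G$ is almost surely orthogonal to $f(X,\cdot)$. By separability, $f(X,\cdot)\in\bar{\m G}$ almost surely.

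The ring of real analytic functions defined near a compact box is Noetherian \citep{frisch}. Hence the ideal generated by $\bar{\m G}$ has generators $g_1,\ldots,g_q\in\bar{\m G}$. For $l\ge l_0$, the pairs $(\psi,h)\in\bar{\m G}\times\m H_l^q$ with $\psi=g^\T h$ on $V_l$ form a Hilbert space. The projections of these spaces to $\bar{\m G}$ cover $\bar{\m G}$. By Baire's theorem and the open mapping theorem, one of the projections is onto, and so it has a bounded linear right inverse. This gives a bounded linear map $\m T:\bar{\m G}\to\m H_l^q$ with $\psi=g^\T\m T\psi$.

Choose $\tilde g_i\in\m G$ close to $g_i$. Applying $\m T$ to the differences gives $\tilde g=(\Id+P)g$ with $\sup_{V_{2l}}\|P\|\le1/2$. Replace $g$ by $\tilde g$, $\m T$ by $(\Id+P^\T)^{-1}\m T$, and $l$ by $2l$. We may thus assume that $g_i=\mb E^\star[b_i(X)f(X,\cdot)]$ with $b_i$ bounded.

Put $h(x,\cdot)=\m Tf(x,\cdot)$, so that $f=g^\T h$ and $\|h(x,\cdot)\|\le CF(x)$. Let $S(y)=\int_0^1(1-s)e^{-sy}ds$, so that $y^2S(y)=y+e^{-y}-1$. Since $\mb E^\star e^{-f}=1$ on $\Omega$,
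\[
K=\mb E^\star[f^2S(f)]=g^\T Ag,\qquad A=\mb E^\star[hh^\T S(f)] .
\]
The last integrand is bounded by $CF^2e^F$ on $V_{2l}$. Hence $A$ is analytic and $K\le C|g|^2$. On $\Omega$ we have $S(f)\ge e^{-F}/2$. So $A$ is positive semidefinite there, and
\[
g_i^2\le\mb E^\star[b_i^2e^F]\,\mb E^\star[f^2e^{-F}]\le CK .
\]
Finally, \eqref{eq:rep} holds with $W_n=-n^{-1/2}\sum_{i=1}^n\{h(X_i,\cdot)-\mb E^\star h(X,\cdot)\}$. The convergence of $W_n$ follows from the central limit theorem in the Hilbert space $\m H_l^q$. \qed

\subsection{Proof of Lemma \ref{lem:sweep}}\label{app:sweep}

Constants in this proof are deterministic and do not depend on $\nu$. We write $O_\eta(x)$ for a quantity bounded by $\eta^{-C}x$; since $\eta\le1/2$, this absorbs multiplicative constants. As $r\le\eta^{2\nu}$, each of the finitely many terms $O_\eta(r)$ below is smaller than any prescribed power of $\eta$ once $\nu$ is large. Put $G=K_n-n^{-1}\log\varphi$. For large $n$, \eqref{eq:rep} gives $\|G-K\|_{C^4}\le n^{-1/3}\le r$.

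\medskip
\noindent{\bf Quadratic growth.} Let $w\in\m R_\eta$, and let $Q$ be a function on $\Omega_j$ with
\[
\|Q-K(\cdot,w_{-j})\|_{C^2}\le\varepsilon\le c\eta^3 .
\]
Since $H_{jj}(w)\succeq2\eta\,\Id$, we have $\nabla^2Q\succeq\eta\,\Id$ on a ball of radius $c'\eta\le\eta/2$ about $w_j$. Also $|\nabla Q(w_j)|\le\varepsilon$. For $c$ small, the minimizer $x$ of $Q$ on this ball is interior and satisfies $|x-w_j|\le2\varepsilon/\eta$. Outside the ball,
\[
Q(\xi_j)-Q(x)\ge\eta|\xi_j-w_j|^2-2\varepsilon\ge\tfrac12\eta|\xi_j-w_j|^2 .
\]
Together with strong convexity inside the ball, this gives
\begin{equation}\label{eq:growth}
Q(\xi_j)-Q(x)\ge\tfrac18\eta|\xi_j-x|^2\qquad\text{for all }\xi_j\in\Omega_j .
\end{equation}
Taking $Q=K(\cdot,w'_{-j})$ shows in particular that every $w'\in\Omega_0$ close enough to $w$ lies in $\m R_{\eta/8}$.

\medskip
\noindent{\bf One update.} Suppose that the current product measure $\rho$ has $\int|\xi-w|\,d\rho=O_\eta(r)$. The new $j$th factor $\rho_j$ is proportional to $e^{-nQ}$, where $Q=\int G\,d\rho_{-j}$ is as above with $\varepsilon=O_\eta(r)$. Put $B=\nabla^2Q(x)=H_{jj}(w)+O_\eta(r)$ and $z=\sqrt n(\xi_j-x)$. Taylor's formula and \eqref{eq:growth} give
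\[
\Big|e^{-n\{Q(\xi_j)-Q(x)\}}\,1_{\Omega_j}(\xi_j)-e^{-z^\T Bz/2}\Big|\le O_\eta(n^{-1/2})\,|z|^3e^{-\eta|z|^2/8}.
\]
The bound holds also for $\xi_j\notin\Omega_j$, where $|z|\ge\sqrt n\,\eta/2$. Integrating it against powers of $z$ shows that $\rho_j$ has mean $x+O_\eta(1/n)$, and central absolute moments $O_\eta(n^{-l/2})$ of orders $l\le3$. It also shows that the covariance $\Sigma_j$ and the entropy of $\rho_j$ satisfy
\[
n\Sigma_j=B^{-1}+O_\eta(n^{-1/2}),\qquad
-\int\rho_j\log\rho_j=\frac{d_j}2\log\frac{2\pi e}n-\frac12\log\det B+O_\eta(n^{-1/2}).
\]
By \eqref{eq:growth}, $\rho_j\le Cn^{d_j/2}e^{-n\eta^3/32}$ on $\partial\Omega_j$. Here $n\eta^3\ge\sqrt n$, because $n^{-1/3}\le\eta^2$. Integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\int\nabla Q\,d\rho_j=O(n^{-2}).
\end{equation}
After the update we again have $\int|\xi-w|\,d\rho=O_\eta(r)$. By induction, these estimates hold for all $2J$ updates in sweeps $t$ and $t+1$. This proves the first assertions of the lemma. In all these updates $B=H_{jj}(\mu_t)+O_\eta(r)$. From now on, $H$, $D$ and $M$ are evaluated at $\mu_t$, and $\Delta=\Delta_t=O_\eta(r)$.

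\medskip
\noindent{\bf The value and the step.} Expanding about $\mu_t$,
\[
n\int G\,d\rho^{(t)}=nG(\mu_t)+\frac n2\sum_j\tr\big\{\Sigma_j\nabla^2_{jj}G(\mu_t)\big\}+O_\eta(n^{-1/2})=nG(\mu_t)+\frac d2+O_\eta(r).
\]
Subtracting this from the sum of the entropies gives \eqref{eq:value}.

Now consider the product measure just after the $j$th update of sweep $t+1$. Its mean $\mu'$ is obtained from $\mu_t$ by adding the first $j$ blocks of $\Delta$. Let $\partial$ be a partial derivative in block $j$. Expanding \eqref{eq:ibp} about $\mu'$ gives
\[
\partial G(\mu')+\frac12\sum_l\tr\big\{\Sigma_l\,\partial\nabla^2_{ll}G(\mu')\big\}=O_\eta(n^{-3/2}).
\]
The first term is the corresponding coordinate of $\nabla G(\mu_t)+M\Delta+O_\eta(r|\Delta|)$. The second equals
\[
\frac1{2n}\sum_l\tr\big(H_{ll}^{-1}\partial H_{ll}\big)+O_\eta(r/n)=\frac1{2n}\partial\log\omega(\mu_t)+O_\eta(r/n).
\]
Since $E_n=nG+\frac12\log\omega$, we obtain
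\begin{equation}\label{eq:step2}
\nabla E_n(\mu_t)=-nM\Delta+O_\eta(r)\,(n|\Delta|+1),
\end{equation}
which proves \eqref{eq:step}.

\medskip
\noindent{\bf Descent.} Between $\mu_t$ and $\mu_{t+1}$, the Hessian of $E_n$ is $n\{H+O_\eta(r)\}$. Using \eqref{eq:step2}, $M+M^\T=H+D$ and $D\succeq\eta\,\Id$, we get
\[
E_n(\mu_t)-E_n(\mu_{t+1})=\frac n2\Delta^\T D\Delta+O_\eta(r)\,(n|\Delta|^2+|\Delta|)\ge\frac n4\Delta^\T D\Delta-\frac1{2n}.
\]
The matrix $H+\eta\,\Id$ is positive semidefinite and bounded, and its diagonal blocks are at most $2H_{ll}$. The Cauchy--Schwarz inequality then gives $|M\Delta|^2\le C\Delta^\T D\Delta$, with $C$ independent of $\eta$. By \eqref{eq:step2}, $|\nabla E_n(\mu_t)|^2\le Cn^2\Delta^\T D\Delta+1$. Hence, for a small $c$,
\[
E_n(\mu_t)-E_n(\mu_{t+1})\ge\frac cn|\nabla E_n(\mu_t)|^2+c\eta n|\Delta|^2-\frac1n .
\]
This contains \eqref{eq:descE}. To deduce \eqref{eq:descK}, write $nK_n=E_n-U$ and use $\nabla U=O_\eta(1)$ in the two bounds
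\[
|\nabla E_n|^2\ge\tfrac12n^2|\nabla K_n|^2-O_\eta(1),\qquad
|U(\mu_{t+1})-U(\mu_t)|\le\tfrac12c\eta n|\Delta|^2+O_\eta(1/n).
\]
It remains to take $c_0=c/2$ and $\nu$ larger than all the exponents that have appeared. \qed

\section{Remaining proofs from Section 3}

\subsection{Proof of Lemma \ref{lem:cont}}\label{app:cont}

By {\L}ojasiewicz's inequality, there is $\alpha\in(0,1/3)$ with $\dist(\xi,\Omega_0)\le C|g(\xi)|^{3\alpha}$ on $\Omega$. Choose $\delta_1$ with $\nu\delta_1\le\min(\alpha/2,\beta)$. Call a time $s$ {\em settled} if
\[
nK_n(\mu_s)\le R+1\qquad\text{and}\qquad\int|\xi-\mu_s|\,d\rho^{(s)}\le n^{-1/3}.
\]
At a settled time $|g(\mu_s)|\le Cn^{-1/2}$ by Lemma \ref{lem:loj}. Hence $\int|\xi-\bar\mu_s|\,d\rho^{(s)}+n^{-1/3}\le n^{-\alpha}$ for large $n$.

The times $t_n-1$ and $t_n$ are settled, by the proof of Theorem \ref{thm:plateau}. Suppose that $t-1$ and $t$ are settled and that $\bar\mu_{t-1}\in\m R_\eta$. Then $r\le n^{-\alpha}\le\Lambda^{-2}$, so Lemma \ref{lem:sweep} applies at time $t$, with $\Lambda r\le n^{-\alpha/2}$. Since $\Lambda n^{-1/2}\le n^{-1/3}$ and $\Lambda\le n^\beta$, that lemma and \eqref{eq:stay} show that $t+1$ is settled. Induction completes the proof. \qed

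\subsection{Proof of Theorem \ref{thm:limit}(iii)}\label{app:mb}

Let $w(\tau)\in\m R^\circ$. Choose analytic coordinates $(y,z)$ near this point in which $\Omega_0=\{z=0\}$, and write $g=B(y,z)z$ with $B$ analytic. At $z=0$, the matrix $2B^\T AB$ is the Hessian of $K$ in $z$, which is positive definite. Hence $\zeta=\sqrt n\,z$ is bounded at the points $\mu_t$. By \eqref{eq:rep},
\[
nK_n=Q_n(y,z,\sqrt n\,z),\qquad Q_n(y,z,\zeta)=\zeta^\T B^\T AB\zeta-\zeta^\T B^\T W_n .
\]
On bounded sets $Q_n$ converges in $C^1$ to the function $Q$ obtained by replacing $W_n$ with $W$. We have $\min_\zeta Q(y,0,\zeta)=-\chi(y)$.

The $z$-derivative of $nK_n$ is $\sqrt n\,\partial_\zeta Q_n+O(1)$. Along any subsequence for which $p_n(\tau)$ converges, $\zeta$ must therefore tend to the unique minimizer of $Q(y,0,\cdot)$. It follows that $e(\tau)=-\chi(w(\tau))$. It also follows that the $y$-derivative of $nK_n$ tends to $\partial_yQ$ at the minimizer, which is $-\partial_y\chi$. Thus every cluster point of $p_n(\tau)$ satisfies \eqref{eq:proj} for $(\m R^\circ,\chi)$. The claim follows from $(*)$, \eqref{eq:p} and \eqref{eq:value} as before. \qed

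\subsection{Proof of Lemma \ref{lem:escape}}\label{app:escape}

The map $P(v)=v/\sqrt{1+|v|^2}$ is bounded and satisfies $|dP(v)u'|\ge|u'|/(1+|v|)^3$. Put $P_\epsilon(\xi)=P(g(\xi)/\epsilon)$ and, where $\omega(\xi)>0$,
\[
\psi(\xi,\epsilon)=\min\Big(1,\ \inf\big\{|u|+|dP_\epsilon(\xi)u|:\ u\cdot\nabla\log\omega(\xi)=1\big\}\Big).
\]
Let $\bar\psi(x,\epsilon)$ be the supremum of $\psi(\cdot,\epsilon)$ over $\{\xi\in\Omega:\omega(\xi)=x\}$, and zero if this set is empty. These functions are definable. So is $\bar\psi(x)=\lim_{\epsilon\downarrow0}\bar\psi(x,\epsilon)$.

We claim that $\bar\psi(x)\to0$ as $x\downarrow0$. Otherwise $\bar\psi(x)>c>0$ for all small $x$. A positive definable function dominates a power of $x$ near zero. Hence there are $x_1$ and $N_1$ such that $\bar\psi(x,\epsilon)>c$ whenever $0<x<x_1$ and $0<\epsilon<x^{N_1}$. By definable choice there is a definable map $\xi(x,\epsilon)$ on this region with $\omega(\xi(x,\epsilon))=x$ and $\psi(\xi(x,\epsilon),\epsilon)>c$. For fixed $\epsilon$, consider the curve
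\[
x\longmapsto\big(\xi(x,\epsilon),\ P_\epsilon(\xi(x,\epsilon))\big),\qquad\epsilon^{1/N_1}<x<x_1 .
\]
It is differentiable outside a finite set, and there $u=x\,\partial_x\xi$ satisfies $u\cdot\nabla\log\omega=1$. Its speed is therefore at least $c/(2x)$, so the integral of the speed tends to infinity as $\epsilon\downarrow0$. On the other hand, each coordinate of the curve is bounded and has a bounded number of intervals of monotonicity, uniformly in $\epsilon$. The integral of the speed is thus bounded. This contradiction proves the claim.

It follows that $\bar\psi(x)<x^\gamma$ for some $\gamma>0$ and all small $x$. As above, there are $N$ and $x_0<1$ such that $\bar\psi(x,\epsilon)<x^\gamma$ whenever $0<x<x_0$ and $0<\epsilon<x^N$. The definition of $\psi$ and the lower bound on $dP$ now give the required vector. \qed

\begin{thebibliography}{99}

\bibitem[Absil et al.(2005)]{absil}
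P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. {\em SIAM Journal on Optimization}, 16:531--547, 2005.

\bibitem[Arnese and Lacker(2024)]{arnese}
M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.

\bibitem[Attouch and Bolte(2009)]{attouch}
H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. {\em Mathematical Programming}, 116:5--16, 2009.

\bibitem[Bhattacharya et al.(2020)]{bpp}
A. Bhattacharya, D. Pati and S. Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

\bibitem[Bhattacharya et al.(2023)]{bpy}
A. Bhattacharya, D. Pati and Y. Yang. On the convergence of coordinate ascent variational inference. arXiv:2306.01122, 2023.

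\bibitem[Bishop(2006)]{bishop}
C. M. Bishop. {\em Pattern Recognition and Machine Learning}. Springer, 2006.

\bibitem[Bolte et al.(2007)]{bolte}
J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. {\em SIAM Journal on Optimization}, 18:556--572, 2007.

\bibitem[Caprio et al.(2026)]{caprio}
R. Caprio, A. Corenflos and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253, 2026.

\bibitem[Davis et al.(2020)]{davis}
D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. {\em Foundations of Computational Mathematics}, 20:119--154, 2020.

\bibitem[Dwivedi et al.(2020)]{dwivedi}
R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Singularity, misspecification and the convergence rate of EM. {\em Annals of Statistics}, 48:3161--3182, 2020.

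\bibitem[Frisch(1967)]{frisch}
J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. {\em Inventiones Mathematicae}, 4:118--138, 1967.

\bibitem[Hironaka(1977)]{hironaka}
H. Hironaka. Stratification and flatness. In {\em Real and Complex Singularities (Oslo, 1976)}. Sijthoff and Noordhoff, 1977.

\bibitem[Katzenberger(1991)]{katzenberger}
G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. {\em Annals of Probability}, 19:1587--1628, 1991.

\bibitem[Kurdyka(1998)]{kurdyka}
K. Kurdyka. On gradients of functions definable in o-minimal structures. {\em Annales de l'Institut Fourier}, 48:769--783, 1998.

\bibitem[Lavenant and Zanella(2024)]{lavenant}
H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292, 2024.

\bibitem[Li et al.(2022)]{li}
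Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In {\em International Conference on Learning Representations}, 2022.

\bibitem[Loi(1997)]{loi}
T. L. Loi. Thom stratifications for functions definable in o-minimal structures on $(\mb R,+,\cdot)$. {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 324:1391--1394, 1997.

\bibitem[Luttinen and Ilin(2010)]{luttinen}
J. Luttinen and A. Ilin. Transformations in variational Bayesian factor analysis to speed up learning. {\em Neurocomputing}, 73:1093--1102, 2010.

\bibitem[MacKay(2001)]{mackay}
D. J. C. MacKay. Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical report, University of Cambridge, 2001.

\bibitem[Nakajima and Watanabe(2007)]{nakajima}
S. Nakajima and S. Watanabe. Variational Bayes solution of linear neural networks and its generalization performance. {\em Neural Computation}, 19:1112--1153, 2007.

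\bibitem[Pham et al.(2026)]{pham}
T. M. Pham, D. Le and N. Ho. Weak limits and phase transitions in variational inference for mixture models. arXiv:2612.16309, 2026.

\bibitem[Plummer et al.(2025)]{plummer}
S. C. Plummer, A. Bhattacharya, D. Pati and Y. Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. In {\em Conference on Parsimony and Learning}, PMLR 280:652--674, 2025.

\bibitem[Schechtman(2024)]{schechtman}
S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. Preprint, 2024.

\bibitem[Schwarz(1978)]{schwarz}
G. Schwarz. Estimating the dimension of a model. {\em Annals of Statistics}, 6:461--464, 1978.

\bibitem[van den Dries and Miller(1996)]{vdd}
L. van den Dries and C. Miller. Geometric categories and o-minimal structures. {\em Duke Mathematical Journal}, 84:497--540, 1996.

\bibitem[Wang and Yang(2024)]{wangyang}
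C. Wang and Y. Yang. Estimating the number of components in finite mixture models via variational approximation. arXiv:2404.16746, 2024.

\bibitem[Watanabe and Watanabe(2006)]{ww}
K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. {\em Journal of Machine Learning Research}, 7:625--644, 2006.

\bibitem[Watanabe(2009)]{watanabe}
S. Watanabe. {\em Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.

\bibitem[Wei and Lau(2023)]{weilau}
S. Wei and E. Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.

\bibitem[Zhang and Yang(2023)]{zhangyang}
Y. Zhang and Y. Yang. Bayesian model selection via mean-field variational approximation. arXiv:2312.10607, 2023.

\end{thebibliography}

\end{document}
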